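# Holding Back Faster Jobs: Exact Thresholds and Stretched-Exponential Regret in Nonpreemptive Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a nonpreemptive, work-conserving server that minimizes its expected queue length at a fixed horizon. Choi, Bae and Lee (2026) found by computation an instance with slow, medium and fast jobs in which the optimal action at one state depends on the horizon. We determine the exact structure behind this reversal on an explicit open set of instances. The set contains their example, and any three distinct service rates in light traffic.

An optimal policy serves fast jobs first. With $n$ medium jobs waiting, it prefers a slow job to a medium one exactly when at least $H_n$ rounds remain. The thresholds move like a Fisher–KPP front:
$$H_n=\Big\lceil cn-\tfrac{3}{2\vartheta}\log n+c_0+O(n^{-1/2}\log^6 n)\Big\rceil,$$
with explicit $c$ and $\vartheta$.

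This law also governs learning. On almost every instance, a plug-in policy has regret at most $\exp(-T^{1/5-o(1)})$. For any policy and any $\epsilon>0$, regret below $\exp(-T^{1/4+\epsilon})$ is possible only on a vanishing fraction of instances. Typical regret is therefore stretched exponential, even with three well-separated service rates.

## 1 Introduction

Many computing and service systems cannot interrupt a job once it has started. Starting a long job then delays every short job that arrives behind it. When performance is measured at a deadline, the scheduler must decide when to incur this delay, often while still learning the service rates.

Contextual queueing bandits model such problems through the expected terminal queue length (Bae, Kang and Lee, 2026; Bae and Lee, 2026a,b). With preemption, serving the job most likely to depart is optimal at every horizon (Buyukkoc et al., 1985). Without preemption, this shortest-expected-processing-time (SEPT) rule is still the classical answer for long-run averages (Cox and Smith, 1961).

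Choi, Bae and Lee (2026) showed that SEPT can fail for the terminal objective. In their example, one slow job and one medium job are waiting. The medium job should go first with one round left, and the slow job with fourteen. They deduce that no anytime policy has vanishing regret. For a known horizon they prove a worst-case lower bound of order $T^{-1/2}$, which they match up to logarithms when idling is allowed.

Their example is certified by evaluating the Bellman recursion. This leaves open what happens at other states and longer horizons, and what the reversal costs a learner on a fixed instance. We address these questions for three service rates, the smallest number for which a work-conserving reversal can occur. Table 1 lists the results.

**Table 1.** Main results, for work-conserving policies under Assumption 1.

| Setting | Object | Result | Note |
|---|---|---|---|
| Known model | Optimal policy | One threshold $H_n$ for each number $n$ of medium jobs | Theorem 1 |
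| Known model | Thresholds | $\lceil cn-\frac{3}{2\vartheta}\log n+c_0+o(1)\rceil$ | Theorem 2 |
| Unknown model | Regret, almost every instance | At most $\exp(-T^{1/5-o(1)})$ | Theorem 3(i) |
| Unknown model | Regret, most instances | At least $\exp(-T^{1/4+\epsilon})$ | Theorem 3(ii) |
| Unknown model | Regret, worst case in any open set | $\Omega(T^{-1/2})$ | Theorem 3(iii) |

**Known model: a reserve of medium jobs.** With $h$ rounds left, the optimal policy holds back about $h/c$ medium jobs and serves slow jobs ahead of them. Thus the reversal is permanent: at every fixed state and all long horizons, the optimal order is fast, slow, medium. The second term of $H_n$ has the form of Bramson's logarithmic correction for reaction–diffusion fronts.

**Unknown model: stretched-exponential regret.** The slope $c$ depends on the service rates, so instances with tied optimal actions are dense. Learning the order of the rates is therefore not enough. The distance from a typical instance to the nearest ties produces the stretched-exponential rate.

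## 2 Problem Setting

We use the work-conserving (WC) model of Choi et al. (2026) with three job types $A,B,F$. Their departure probabilities are
$$0<p_A=a<p_B=b<p_F=f<1.$$
Any such triple arises from their logistic model with three orthonormal contexts.

In each round, a free server starts a waiting job if there is one. A type-$i$ job in service departs with probability $p_i$, and otherwise keeps the server. At the end of the round at most one job arrives, of type $i$ with probability $\lambda_i>0$. All draws are independent, and the queue starts empty. The regret $R_T(\pi)$ is $\mathbb E_\pi Q_{T+1}$ minus the minimum of this expected terminal queue length over WC policies that know the instance $\omega=(a,b,f,\lambda_A,\lambda_B,\lambda_F)$.

Define
$$\Lambda_F(s)=(1-s)\Big(1+\frac{\lambda_Fs}{f-s}\Big),\qquad \Lambda(s)=\Lambda_F(s)+(1-s)\frac{\lambda_Bs}{b-s},$$
$$\alpha=\Lambda_F(a),\qquad \beta=\min_{s<b}\Lambda(s),\qquad \beta_F=\min_{s<f}\Lambda_F(s).$$

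**Assumption 1.** The load satisfies $\rho=\sum_i\lambda_i/p_i<1$. Moreover, $\beta<\alpha$ and $\beta_F<1-a$.

The last two conditions compare tail rates (see Lemma 1). The first says that clearing a slow job and the fast jobs behind it has a heavier tail than a busy period of medium and fast jobs. The second says that a slow service time has a heavier tail than a busy period of fast jobs.

The assumption defines an open set $\mathcal O$ of instances. It holds for any $a<b<f$ in light traffic, where $(\alpha,\beta,\beta_F)\to(1-a,1-b,1-f)$. It also holds for the example of Choi et al., which is $\omega=(0.35,0.65,0.95,0.125,0.005,0.37)$. There $(\alpha,\beta,\beta_F)\approx(0.790,0.678,0.593)$.

We write $x^\pm=\max\{\pm x,0\}$. Constants $C<\infty$ and $\varrho<1$ may change between lines. They, and the constants in $O(\cdot)$, are uniform on compact subsets of $\mathcal O$.

## 3 Main Difficulties and New Techniques

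### 3.1 Difficulties of horizon-dependent ordering

For $i\in\{A,B\}$, an *$i$-block* begins when the server starts an $i$ job with no $F$ waiting. It then serves $F$ jobs until a round begins with the server free and no $F$ present. Let $\tau_i$ be its length.

An $A$-block and a $B$-block take the same total time in either order. Suppose the horizon falls shortly before they finish. The order $AB$ tends to leave medium work unfinished, while $BA$ tends to leave fast work. The same amount of fast work consists of more jobs, so $AB$ can be better.

This advantage is exponentially small in the horizon. It competes with the risk, also exponentially small, that the postponed medium jobs are not cleared in time. Locating the thresholds requires both quantities up to a factor $1+o(1)$.

### 3.2 A new technique: reduction to one-dimensional stopping

Start from a single $B$ job and serve only $B$ and $F$ jobs. Let $\sigma$ be the number of rounds until a round begins with neither type present.

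**Lemma 1.** *We have $1-b<\beta$, $1-a<\alpha<1$ and $\Lambda_F'(a)<0$. There are positive measures $\mu$ on $[0,\beta]$ and $\mu_A$ on $[0,\beta_F]$, of mass at most one, such that for $j\ge1$,*
$$\mathbb P(\sigma=j)=\int t^{j-1}\mu(dt),\qquad \mathbb P(\tau_A=j)=a|\Lambda_F'(a)|\,\alpha^{j-1}+\int t^{j-1}\mu_A(dt).$$

Let $d(h)$ be the expected number of departures that two blocks in the order $BA$ produce within $h$ rounds, minus the same quantity for $AB$. Put $k(0)=1$, and for $j,h\ge1$ put
$$k(j)=(f-a)(1-a)^{j-1}-\frac{f-b}{a}\,\mathbb P(\tau_A=j),$$
$$g(h)=(b-a)\sum_{\substack{i,j,l\ge0\\ i+j+l=h-1}}(1-b)^i\,\mathbb P(\sigma>j)\,k(l).\tag{1}$$
Set $d(h)=g(h)=0$ for $h\le0$. Informally, $g$ is the gain from postponing a slow job until the number of waiting medium jobs has dropped by one.

**Lemma 2.**

1. *There is a sequence $K$, zero for $h\le0$ and at least $b-a$ for $h\ge1$, such that*
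$$d(h)=K(h)-\mathbb EK(h-\tau_B),\qquad g(h)=K(h)-\mathbb EK(h-\sigma).$$
2. *The sequence $\alpha^{-h}g(h)$ is nonincreasing from the first $h\ge1$ at which it is nonpositive. It equals $-\delta+O(\varrho^h)$ for some $\delta\in[1/C,C]$.*

Both lemmas are proved in Appendix C.

## 4 Known Model: The Optimal Policy and Its Thresholds

### 4.1 The threshold policy

Set $N_0=0$, and for $n\ge1$ define
$$N_n(h)=g(h)+\mathbb E\,N_{n-1}^+(h-\sigma),\qquad H_n=\min\{h\ge1:N_n(h)\le0\}.\tag{2}$$

Consider a free server with $h$ rounds left, no $F$ job, $m\ge1$ jobs of type $A$ and $n\ge1$ of type $B$. Let $\Delta_h(m,n)$ be the optimal expected terminal queue length after starting $A$, minus that after starting $B$.

**Theorem 1.** *Under Assumption 1, the thresholds $H_n$ are finite and nondecreasing. The following policy is optimal at every state and horizon.*

1. *If an $F$ job is waiting, start it.*
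2. *Otherwise, if both $A$ and $B$ are present, start $A$ when $h\ge H_n$ and $B$ when $h<H_n$.*

*Moreover, $\Delta_h(m,n)=N_n(h)$ for $h\le H_n$, and $\Delta_h(m,n)\le N_n(h)/C\le0$ for $h\ge H_n$.*

In particular, the choice between $A$ and $B$ depends neither on the number of slow jobs nor on their arrival rate. For the example of Choi et al., evaluating (1) gives $H_1=14$ and $g(14)\approx-0.0021$, which agrees with the gap they report.

**Sketch of Proof.** Exchanging two blocks expresses $\Delta$ through $d$, $\Delta^+$ after a $B$-block, and $\Delta^-$ after an $A$-block. Lemmas 1 and 2 show that each $N_n$ changes sign once. Below the threshold, an $A$-block leads only to states that are also below the threshold, so the $\Delta^-$ term vanishes. What remains is the stopping problem (2). Appendix D gives the full proof.

### 4.2 Asymptotics of the thresholds

Define
$$c=\min_{0<s<b,\ \Lambda(s)<\alpha}\ \frac{\log\big(b/(b-s)\big)}{\log\big(\alpha/\Lambda(s)\big)},\tag{3}$$
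and let $\vartheta$ be the denominator at the minimizer. In the example, $c\approx13.9$ and $\vartheta\approx0.125$.

**Theorem 2.** *Under Assumption 1, there is a locally bounded $c_0=c_0(\omega)$ such that, as $n\to\infty$,*
$$H_n=\big\lceil t_n+O(n^{-1/2}\log^6n)\big\rceil,\qquad t_n=cn-\frac{3}{2\vartheta}\log n+c_0 .$$
*Moreover, for $t_n-h$ in any bounded set,*
$$\alpha^{-h}N_n(h)=\mathcal V(t_n-h)+O(n^{-1/2}\log^6n).\tag{4}$$
*The profile $\mathcal V$ is constructed explicitly in Appendix E. On bounded sets, $\mathcal V(y)/y$ lies between two positive constants.*

**Sketch of Proof.** An exponential tilt turns (2) into a centered random walk that loses mass at a free boundary. Far from the boundary, the solution is close to the derivative of a Gaussian, with slope of order $n^{-3/2}$. Near the boundary, it is close to a travelling wave given by the Wiener–Hopf factorization. Matching the two slopes determines $t_n$. Appendix E gives the full proof.

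## 5 Unknown Model: Upper and Lower Bounds of Regret

The learner now knows $T$ and observes job types, but does not know $\omega$.

**Algorithm 1 (Learn–Threshold, LT).**

1. Serve jobs in arrival order for $\lfloor T/2\rfloor$ rounds.
2. Form $\widehat\omega$ from the arrival frequencies and from each type's frequency of departure at the first service attempt.
3. If $\widehat\omega\in\mathcal O$, follow the policy of Theorem 1 for $\widehat\omega$. Otherwise keep serving in arrival order.

**Theorem 3.** *Fix all parameters except $a$, and let $I$ be a nondegenerate compact interval of values of $a$ on which Assumption 1 holds.*

*(i) For Lebesgue-almost every $a\in I$ and all large $T$,*
$$R_T(\mathrm{LT})\le\exp(-T^{1/5}/\log^3T).$$

*(ii) Let $\pi_T$ be any WC learning policies, possibly randomized and knowing every parameter except $a$. For every $\epsilon>0$,*
$$\operatorname{Leb}\{a\in I:\ R_T(\pi_T)\le\exp(-T^{1/4+\epsilon})\}\to0 .$$

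*(iii) For any such policies, $\liminf_{T\to\infty}\sqrt T\,\sup_{a\in I}R_T(\pi_T)>0$.*

By (ii), no learner has exponentially decaying regret on a set of instances of positive measure.

**Sketch of Proof.** Decisions made more than $L$ rounds before the horizon cost $e^{-\Omega(L)}$. For a typical instance, $H_1,\dots,H_L$ are unchanged by perturbations of size $L^{-2-o(1)}$. Balancing $L$ against $TL^{-4}$ gives (i). Conversely, Theorem 2 and Dirichlet's approximation theorem place a tie with $n\le2L$ within distance $L^{-3/2+o(1)}$ of most instances. Balancing $L$ against $TL^{-3}$ gives (ii). Appendix F gives the full proof.

## 6 Conclusion and Future Work

We found the optimal three-rate policy under Assumption 1, located its thresholds up to a vanishing error before rounding, and showed that typical regret is stretched exponential.

The exact regret exponent remains open between $1/5$ and $1/4$. We expect $1/5$, which would require ties to be about as evenly spread as their number allows. Our results do not cover instances outside Assumption 1, four or more rates, or policies that may idle.

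## Appendix A. Appendix Overview

Appendix B discusses related work and the origin of our tools. Appendix C proves Lemmas 1 and 2. Appendices D, E and F prove Theorems 1, 2 and 3. Each of these three states its supporting lemmas, proves the theorem, and then proves the lemmas.

## Appendix B. Additional Related Work

**Nonpreemptive scheduling.** Harrison (1975) solves the discounted multiclass problem by a priority rule. Hirayama et al. (1989) use interchange arguments for two nonpreemptive classes over a finite horizon, and our Lemma 3 is an argument of that standard kind. Recursion (6) follows a device of Berry (1972) for two-armed bandits. Lemma 1 is a discrete counterpart of the exponential spectra of Keilson (1978).

**Fisher–KPP fronts.** The coefficient $3/2$ is due to Bramson (1983), and Besse et al. (2022) prove it on a lattice. Our strategy of matching a Gaussian profile to a wave follows Nolen et al. (2019). The closest equation to (2) that we know is the linear lattice model with saturation of Brunet and Derrida (2015). These results do not cover (2), so we analyze it directly. The use of fluctuation theory in optimal stopping goes back to Darling et al. (1972).

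**Learning a linear decision boundary.** Arithmetic also enters the load-balancing problem of van Kempen et al. (2026), whose regret bound is restricted to rational service rates.

## Appendix C. Block Properties

### C.1 Proof of Lemma 1

Let $\mathcal I$ be $\{F\}$ or $\{B,F\}$, and let $\Lambda_{\mathcal I}$ be $\Lambda_F$ or $\Lambda$ accordingly. Consider the time needed to clear one unit of work together with all work of types in $\mathcal I$ that arrives meanwhile. Write its generating function at $z$ as $1/(1-s)$. For a $\operatorname{Geom}(p)$ amount of work, the generating function is then $p/(p-s)$.

Conditioning on the first round's arrival gives $1/z=\Lambda_{\mathcal I}(s)$, with $s\to-\infty$ as $z\downarrow0$. Hence
$$\Phi_i(z):=\mathbb Ez^{\tau_i}=\frac{p_i}{p_i-s}\quad(\mathcal I=\{F\}),\qquad \Phi(z):=\mathbb Ez^\sigma=\frac b{b-s}\quad(\mathcal I=\{B,F\}).\tag{5}$$

In partial fractions,
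$$\Lambda_{\mathcal I}(s)=-\Big(1-\sum_{i\in\mathcal I}\lambda_i\Big)s+\text{const}+\sum_{i\in\mathcal I}\frac{\lambda_ip_i(1-p_i)}{p_i-s}.$$
This function is strictly convex to the left of its first pole. Its minimizer $s_{\mathcal I}$ there is positive, because $\Lambda_{\mathcal I}'(0)\le\rho-1<0$. The minimum $\beta_{\mathcal I}$ therefore exceeds $1-s_{\mathcal I}$. This gives $\beta>1-b$. Together with $\beta_F<1-a$, it gives $a<s_{\{F\}}$, so $\Lambda_F'(a)<0$ and $1-a<\alpha<1$.

For $\operatorname{Im}x>0$, the equation $\Lambda_{\mathcal I}(s)=x$ has $|\mathcal I|+1$ roots, none of them real. When $x$ is large and purely imaginary, the roots near the poles lie in the upper half-plane, and the one large root lies in the lower half-plane. So for every $x$ with $\operatorname{Im}x>0$ there is exactly one root $s(x)$ in the lower half-plane. It is analytic in $x$ and continues the branch in (5).

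Thus $p/(p-s(x))$ maps the upper half-plane into the lower one and is $O(1/|x|)$ at infinity. By the Nevanlinna representation, it equals $\int(x-t)^{-1}\nu(dt)$ for a finite positive measure $\nu$.

It remains to find the support of $\nu$. For real $x$, one root lies between the poles when there are two poles. If $x>\beta_{\mathcal I}$, two further roots lie to the left of the first pole. If $x<0$, further roots lie in $(f,1)$ and in $(1,\infty)$, since $\Lambda_{\mathcal I}(1)=0$. So on both half-lines all roots are real and simple, and $s(x)$ extends analytically with real values.

By its behavior at infinity, $s(x)>1$ for $x<0$, and $s(x)<s_{\mathcal I}$ for $x>\beta_{\mathcal I}$. By Stieltjes inversion, $\nu$ is carried by $[0,\beta_{\mathcal I}]$, apart from one atom when $p<s_{\mathcal I}$. That atom lies at $\Lambda_{\mathcal I}(p)$ and has mass $p|\Lambda_{\mathcal I}'(p)|$. It is present for $\tau_A$ and absent for $\sigma$. Expanding in $z=1/x$ proves the formulas, and taking $j=1$ bounds the masses. ∎

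### C.2 Proof of Lemma 2

*Item 1.* Let hats denote generating functions, and put $u=1/z-1$. During an $i$-block, the departure probability is $p_i$ in the first service and $f$ afterwards. So its expected departures per round have generating function
$$\frac{f(1-\Phi_i)}u-\frac{f-p_i}{p_i+u}.$$
Comparing the two orders gives
$$(1-z)\hat d=\frac{f-a}{a+u}(1-\Phi_B)-\frac{f-b}{b+u}(1-\Phi_A).$$
Define $\hat K=\hat d/(1-\Phi_B)$. By (5), $(1-\Phi_A)/(1-\Phi_B)=1+(b-a)\Phi_A/a$. Therefore
$$(1-z)\hat K=\frac{b-a}{b+u}\Big(1+\frac{f-a}{a+u}-\frac{f-b}a\Phi_A\Big)=\frac{(b-a)z}{1-(1-b)z}\,\hat k .$$
Comparison with (1) gives $\hat g=(1-\Phi)\hat K$. This proves both identities.

Let $G\le\tau_A$ be the service time of the slow job in an $A$-block. Then
$$\sum_{l\le j}k(l)=1+\frac{f-a}a\,\mathbb P(G\le j)-\frac{f-b}a\,\mathbb P(\tau_A\le j)\ge1,$$
so $K(h)\ge b-a$ for $h\ge1$.

*Item 2.* Say that a sequence $(v_j)_{j\ge0}$ *crosses once* if, for some $m\ge1$, it is positive before $m$, and nonpositive and nonincreasing from $m$ on.

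By Lemma 1, for $j\ge1$,
$$\frac{k(j+1)-\alpha k(j)}{(1-a)^{j-1}}=-(f-a)(\alpha-1+a)+\frac{f-b}a\int(\alpha-t)\Big(\frac t{1-a}\Big)^{j-1}\mu_A(dt).$$
The right side is nonincreasing in $j$. So once $\alpha^{-j}k(j)$, $j\ge1$, stops increasing, it never increases again. Also $k(0)>0$ and $k(1)\ge b-a>0$, and $\alpha^{-j}k(j)$ converges geometrically to $-(f-b)|\Lambda_F'(a)|/\alpha<0$. Hence $\alpha^{-j}k(j)$ crosses once.

Suppose $v$ crosses once at $m$, and let $t$ be a positive nonincreasing sequence. Then $t*v$ is positive before $m$. For $h\ge m$ we have $v_h=\min_{j\le h}v_j$, so
$$(t*v)_h-(t*v)_{h-1}=t_0v_h-\sum_{j=1}^h(t_{j-1}-t_j)v_{h-j}\le t_hv_h\le0 .$$
Thus $t*v$ crosses once whenever its limit is negative.

Apply this with $t_j=\alpha^{-j}(1-b)^j$ and then with $t_j=\alpha^{-j}\mathbb P(\sigma>j)$. By Lemma 1, both have successive ratios at most $\beta/\alpha<1$. These convolutions therefore also preserve geometric convergence to a negative limit. By (1), this proves the claim. ∎

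## Appendix D. Structure of the Optimal Policy

The proof of Theorem 1 rests on three lemmas.

**Lemma 3.** *Whenever the server is free and an $F$ job is waiting, starting it is optimal.*

**Lemma 4.** *The values $N_n(h)$ are nondecreasing in $n$, and $N_n(h)=K(h)$ for $h\le n$. Each $H_n$ is finite, and $\alpha^{-h}N_n(h)$ is nonincreasing for $h\ge H_n$.*

Let $\xi$ be the number of $B$ arrivals during a $B$-block of length $\tau_B$. Let $S_j=\sigma_1+\dots+\sigma_j$ be a random walk with steps distributed as $\sigma$, independent of the block.

**Lemma 5.** *For $n\ge1$,*
$$d(h)+\mathbb EN^+_{n-1+\xi}(h-\tau_B)=N_n(h)+\mathbb E\sum_{j=0}^{\xi-1}N^-_{n-1+\xi-j}(h-\tau_B-S_j).$$
*The last expectation vanishes for $h\le H_n$. It is always at most $\chi N_n^-(h)$, where $\chi\le1-1/C$.*

### D.1 Proof of Theorem 1

Minimizing the expected terminal queue length is the same as maximizing expected departures. By Lemma 3, we may restrict attention to policies that work in blocks. Set $\Delta_h(m,n)=0$ if $h\le0$ or $mn=0$.

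Fix $m,n,h\ge1$. After a $B$-block, an $A$ job is waiting, and the optimal number of further departures is the value of starting $A$ plus $\Delta^+$. After an $A$-block, it is the value of starting $B$ plus $\Delta^-$. The orders $AB$ and $BA$ lead to the same joint law of state and elapsed time, so their continuation values cancel. Hence
$$\Delta_h(m,n)=d(h)+\mathbb E[\Delta^+\text{ after a }B\text{-block}]-\mathbb E[\Delta^-\text{ after an }A\text{-block}].\tag{6}$$

We prove the claims about $\Delta$ by induction on $h$. By the induction hypothesis, the first two terms of (6) form the left side of Lemma 5.

Suppose $h\le H_n$. An $A$-block leaves $n'\ge n$ medium jobs and $h'<H_n\le H_{n'}$ rounds. So the last term of (6) vanishes, and Lemma 5 gives $\Delta_h(m,n)=N_n(h)$.

Suppose $h\ge H_n$. Dropping the last term of (6) gives $\Delta_h(m,n)\le(1-\chi)N_n(h)\le0$.

These signs show that the stated policy is optimal. The properties of $H_n$ follow from Lemma 4. ∎

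### D.2 Proof of Lemma 3

Expected departures equal the expected sum, over rounds, of the departure probability of the job in service. Attach to each job its service time and the arrivals during its service. This does not change the law of the system under any policy.

Take any policy $\pi$ and tag the waiting $F$ job. Let $\pi'$ serve the tagged job first and then imitate $\pi$, ignoring the arrivals attached to the tagged job. When $\pi$ would start the tagged job, $\pi'$ skips that service and stops ignoring those arrivals. From then on the two systems coincide.

Since $\pi$ never idles while the tagged job waits, $\pi'$ is WC. Its sequence of departure probabilities arises from that of $\pi$ by moving a run of the largest value $f$ to the front. No partial sum decreases. ∎

The same argument shows that SEPT is optimal at every horizon when there are only two rates.

### D.3 Proof of Lemma 4

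The first two claims follow by induction from (2) and Lemma 2(1). In particular, $H_n$ is nondecreasing.

The remaining claims hold for $n=1$ by Lemma 2(2). If they hold for $n-1$, then for $h\ge H_{n-1}$,
$$\alpha^{-h}N_n(h)=\alpha^{-h}g(h)+\sum_{j=1}^{H_{n-1}-1}N_{n-1}(j)\,\alpha^{-h}\mathbb P(\sigma=h-j).$$
By Lemmas 1 and 2, every term is nonincreasing in $h$, and the total tends to $-\delta$. ∎

### D.4 Proof of Lemma 5

Put $M_n=N_n^+-K$. By (2) and Lemma 2(1), for $n\ge1$,
$$M_n(h)=N_n^-(h)+\mathbb EM_{n-1}(h-\sigma).$$
Apply this identity $\xi$ times, starting from $M_{n-1+\xi}(h-\tau_B)$, and take expectations. The $N^-$ terms produce the sum in the lemma. Since $\tau_B+S_\xi$ has the law of $\sigma$, the remainder is $\mathbb EM_{n-1}(h-\sigma)=N_n(h)-K(h)$. Adding $d(h)+\mathbb EK(h-\tau_B)=K(h)$ proves the identity.

Every term in the sum has index $n'\ge n$ and argument $h-t$ with $t\ge1$. By Lemma 4, it vanishes when $h\le H_n$, and in general $N^-_{n'}(h-t)\le\alpha^{-t}N_n^-(h)$. With $\Phi_0=\mathbb E\alpha^{-\sigma}\in(1,\infty)$, we may take
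$$\chi=\mathbb E\Big[\alpha^{-\tau_B}\sum_{j<\xi}\Phi_0^j\Big]=\frac{\Phi_0-\mathbb E\alpha^{-\tau_B}}{\Phi_0-1}\le\frac{\Phi_0-1/\alpha}{\Phi_0-1}<1.\qquad∎$$

## Appendix E. Threshold Asymptotics

Let $\varphi(t)=\log\Phi(e^t/\alpha)$ for $0\le t<\log(\alpha/\beta)$. This function is strictly convex, and $\varphi(0)>0$. By (5), it is bounded and its derivative diverges at the right endpoint. So $\varphi(t)/t$ has a unique, nondegenerate interior minimum.

The substitution $e^t=\alpha/\Lambda(s)$ shows that the minimum is $c$ and the minimizer is $\vartheta$. (Of two values of $s$ with equal $\Lambda(s)$, the smaller gives the smaller ratio in (3).) Thus $c$ and $\vartheta$ are smooth in $\omega$, $\varphi'(\vartheta)=c$, and
$$\partial_ac=-\frac{c\,\Lambda_F'(a)}{\vartheta\alpha}>0.\tag{7}$$

It follows that $q(j)=\mathbb P(\sigma=j)\alpha^{-j}e^{\vartheta(j-c)}$ is a probability law with mean $c>1$. By Lemma 1, $q(j+1)\le\varrho\,q(j)$. Let $Y+c$ have law $q$, and put $v=\mathbb EY^2$ and $Pu(x)=\mathbb Eu(x+Y)$. Under $\mathbb P_x$, let $(X_j)$ be the walk with steps $Y$ started at $x$.

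For $x\in cn+\mathbb Z$ and $h=cn-x$, define
$$\psi_n(x)=e^{-\vartheta x}\alpha^{-h}N_n(h),\qquad e_n(x)=e^{-\vartheta x}\alpha^{-h}g(h),\qquad u_n=\psi_n^+ .$$
Then (2) becomes
$$\psi_n=e_n+Pu_{n-1},\qquad u_0=0.\tag{8}$$

The first lemma collects standard random-walk estimates. The other two describe the solution far from the boundary and near it. Let $\mathfrak n_j$ be the centered Gaussian density of variance $vj$.

**Lemma 6.** *Uniformly in $y\in\mathbb Z-cj$,*
$$\mathbb P_0(X_j=y)=G_j(y)+O(j^{-3/2}),\qquad G_j=\mathfrak n_j-\tfrac{j}{6}\,\mathbb E[Y^3]\,\mathfrak n_j'''.\tag{9}$$
*For $x,y\ge0$, and also for the walk with steps $-Y$,*
$$\mathbb P_x\Big(\min_{i\le j}X_i\ge0\Big)\le\frac{C(1+x)}{(1+j)^{1/2}},\qquad \mathbb P_x\Big(\min_{i\le j}X_i\ge0,\ X_j=y\Big)\le\frac{C(1+x)(1+y)}{(1+j)^{3/2}}.\tag{10}$$

**Lemma 7.** *There is a constant $x_*$ such that $u_n(x)=0$ for all $n$ and all $x\le-x_*$. There is $D\in[1/C,C]$ such that, with $\gamma_n=2D(2\pi)^{-1/2}(vn)^{-3/2}$ and uniformly in $x$,*
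$$u_n(x)=\gamma_nx^+e^{-x^2/(2vn)}+O(n^{-3/2}\log^5n).$$

**Lemma 8.** *There are $\kappa\in[1/C,C]$ and a nondecreasing $C$-Lipschitz function $\phi$ on $\mathbb R$, with $\phi(y)=y^++O(1)$, such that*
$$\mathcal W(y):=P\phi(y)-\kappa e^{-\vartheta y}$$
*satisfies $\mathcal W(0)=0$ and $\mathcal W^+=\phi$.*

### E.1 Proof of Theorem 2

Define $\ell_n$ by $\kappa\gamma_ne^{\vartheta\ell_n}=\delta$. Then $\ell_n=\frac3{2\vartheta}\log n-c_0$ for a locally bounded $c_0$, and we set $t_n=cn-\ell_n$. Choose $C_0\ge0$ with $\phi(y)\ge(y-C_0)^+$. Our approximate solution is
$$\Psi_n(x)=\gamma_n\mathcal W(x-\ell_n)+\Pi_n(x-\ell_n-C_0),\qquad \Pi_n(y)=\gamma_ny^+\big(e^{-y^2/(2vn)}-1\big).$$
By the choice of $C_0$, the function $\Psi_n^+$ is given by the same formula with $\phi$ in place of $\mathcal W$. Since $\ell_n=O(\log n)$, Lemma 7 yields
$$\sup_x|u_n(x)-\Psi_n^+(x)|=O(n^{-3/2}\log^5n).\tag{11}$$

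*The one-step error.* Put $y=x-\ell_n-C_0$. By the definition of $\ell_n$, the quantity $P\Psi_{n-1}^+(x)-\delta e^{-\vartheta x}-\Psi_n(x)$ equals
$$\big[\gamma_{n-1}P\phi(x-\ell_{n-1})-\gamma_nP\phi(x-\ell_n)\big]+\big[P\Pi_{n-1}(x-\ell_{n-1}-C_0)-\Pi_n(y)\big].$$
We have $\ell_n-\ell_{n-1}=O(1/n)$. By Lemma 8, the first bracket is $(\gamma_{n-1}-\gamma_n)y^++O(n^{-5/2})$.

The function $\Pi_n$ is twice continuously differentiable. Its first derivative is $O(n^{-3/2})$, and its second derivative is $O(n^{-5/2})$-Lipschitz. So the second bracket is
$$\Pi_{n-1}(y)+\tfrac v2\Pi_{n-1}''(y)-\Pi_n(y)+O(n^{-5/2}).$$
Now $\gamma_nye^{-y^2/(2vn)}$ solves the heat equation $\partial_n=\frac v2\partial_y^2$, and its second derivative in $n$ is $O(n^{-3})$. Hence the second bracket is $(\gamma_n-\gamma_{n-1})y^++O(n^{-5/2})$. The main terms cancel, and uniformly in $x$,
$$\Psi_n=P\Psi_{n-1}^+-\delta e^{-\vartheta x}+O(n^{-5/2}).$$

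*Comparison.* For $x>-x_*$, Lemma 2(2) gives $|e_n(x)+\delta e^{-\vartheta x}|\le Ce^{-\vartheta x}\varrho^{(cn-x)^+}$, which is exponentially small in $n$. So for such $x$, (8) gives
$$|\psi_n-\Psi_n|\le P|u_{n-1}-\Psi_{n-1}^+|+Cn^{-5/2}.$$
For large $j$ we also have $|u_j-\Psi_j^+|\le\mathbf 1\{x>-x_*\}\,|\psi_j-\Psi_j|$. Iterate back to time $\lceil n/2\rceil$, and use (11) there. The first bound in (10) gives
$$|\psi_n(x)-\Psi_n(x)|\le C(1+x^+)\Big(n^{-2}\log^5n+n^{-5/2}\sum_{j=1}^nj^{-1/2}\Big)\le C(1+x^+)\,n^{-2}\log^5n .$$

*Conclusion.* Suppose $x-\ell_n=t_n-h$ is bounded. Then $x=O(\log n)$, $e^{\vartheta x}=O(n^{3/2})$, and the $\Pi_n$ term is $O(n^{-5/2})$. Multiplying by $e^{\vartheta x}$ proves (4) with
$$\mathcal V(y)=(\delta/\kappa)\,e^{\vartheta y}\,\mathcal W(y).$$
The function $\mathcal W$ is locally Lipschitz, vanishes at zero, and has slope at least $\kappa\vartheta e^{-\vartheta y}$. This gives the bounds on $\mathcal V(y)/y$.

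Consequently $N_n(h)$ has the sign of $t_n-h$ whenever $Cn^{-1/2}\log^6n\le|t_n-h|\le2$. By Lemma 4, $N_n$ changes sign only once, and the formula for $H_n$ follows. ∎

### E.2 Proof of Lemma 6

Formula (9) is the local Edgeworth expansion for a lattice law of span one with finite fourth moment (Petrov, 1975, Chapter VII). It is uniform here because $q$ has a uniformly exponential tail and $q(1),q(2)\ge1/C$.

For (10), we may assume $x\le\sqrt j$ in the first bound. Stop the martingales $X_i$ and $X_i^2-vi$ when the walk leaves $[0,\sqrt j]$. Since $q(i+1)\le\varrho q(i)$ and $Y\ge1-c$, the overshoot on either side has bounded conditional second moment. The walk therefore exits upward with probability at most $C(1+x)/\sqrt j$, and the mean exit time is at most $C(1+x)\sqrt j$. Markov's inequality gives the first bound.

For the second bound, split the path into thirds. Apply the first bound to the first third and to the reversed last third. By (9), the middle third has any prescribed increment with probability $O(j^{-1/2})$. ∎

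### E.3 Proof of Lemma 7

*Step 1: upper bounds.* The function $e_n^+$ is supported on $cn-H_1<x<cn$, where it is at most $Ce^{-\vartheta cn}$. So (8) gives $\sup_{n,x}u_n(x)\le C$. If $x\le-x_*$ and $x_*$ is large, then $h\ge x_*$ and $e_n(x)\le-\frac\delta2e^{\vartheta x_*}$. This forces $u_n(x)=0$.

Thus $u_n\le\mathbf 1\{x>-x_*\}(e_n^++Pu_{n-1})$. Iterate this inequality and apply (10), using the reversed walk for the total mass. We obtain
$$u_n(x)\le C(1+x^+)n^{-3/2},\qquad\sum_xu_n(x)\le Cn^{-1/2}.\tag{12}$$

Let $r_n=u_n-Pu_{n-1}=\max\{e_n,-Pu_{n-1}\}$. For $x>(2/\vartheta)\log n$, use $|r_n|\le|e_n|\le Ce^{-\vartheta x}$. For smaller $x$, use $|r_n|\le u_n+Pu_{n-1}$ and (12). For $x<0$ this bound is at most $Cn^{-3/2}\varrho^{|x|}$, by the exponential tail of $Y$. Altogether,
$$\sum_x(1+x^2)|r_n(x)|\le Cn^{-3/2}\log^4(n+1).\tag{13}$$

The operator $P$ preserves mass and first moment. So for some $D\le C$,
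$$\sum_{j\le n}\sum_xr_j(x)=O(n^{-1/2}),\qquad\sum_{j\le n}\sum_xx\,r_j(x)=\sum_xx\,u_n(x)=D+O(n^{-1/2}\log^4n).\tag{14}$$
By (12) and the support of $u_n$, also $D=\lim_n\sum_xx^+u_n(x)$.

*Step 2: $D\ge1/C$.* Take a large constant $n_0$, with $x_1=(c-1)n_0\ge1$. Lemma 4 gives $N_{n_0}(n_0)\ge b-a$, so
$$u_{n_0}(x_1)\ge m_0:=(b-a)\alpha^{-n_0}e^{-\vartheta x_1}.$$
Define $w_0=\mathbf 1_{\{1\}}$ and
$$w_j(y)=\mathbf 1\{y>0\}\big(Pw_{j-1}(y)-\varepsilon e^{-\vartheta y}\big)^+,\qquad\varepsilon=C\alpha^{n_0}.$$
Since $e_n(x)\ge-Ce^{-\vartheta x}$, induction gives $u_{n_0+j}(x_1-1+y)\ge m_0w_j(y)$.

By Jensen's inequality, applying $P$ does not decrease $\sum_yy^+w(y)$ when $w\ge0$. By (10), $Pw_{i-1}(y)\le C(1+y)i^{-3/2}$ for $y>0$. Therefore
$$\sum_yy\,w_j(y)\ge1-\sum_{i\ge1}\sum_{y>0}y\min\big\{C(1+y)i^{-3/2},\ \varepsilon e^{-\vartheta y}\big\}\ge1-C\varepsilon^{1/4},$$
where we used $\min\{s,t\}\le s^{3/4}t^{1/4}$. For $n_0$ large enough, this gives $D\ge m_0/2$.

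*Step 3: reflection.* For $x\le x_*+1$ the claim follows from (12). Otherwise choose $x'\in cn+\mathbb Z$ with $|x+x'|\le1$, so that $u_n(x')=0$. Since $u_n=\sum_{j\le n}P^{n-j}r_j$,
$$u_n(x)=\sum_{j\le n}\sum_yr_j(y)\big[\mathbb P_x(X_{n-j}=y)-\mathbb P_{x'}(X_{n-j}=y)\big].$$

Put $\Xi_i(y)=G_i(y-x)-G_i(y-x')$. Because $\mathfrak n_i$ is even, we have uniformly in $x$
$$|\Xi_i(y)|\le C(1+|y|)\,i^{-1},\qquad|\partial_i\Xi_i(y)|\le C(1+|y|)\,i^{-2},$$
$$\Xi_n(y)=\Xi_n(0)+\frac{2x}{vn}\mathfrak n_n(x)\,y+O\big((1+y^2)n^{-3/2}\big).$$

For $j>n/2$, (9) shows that the bracket is $O((1+|y|)/(n-j+1))$. By (13), these terms contribute $O(n^{-3/2}\log^5n)$. For $j\le n/2$, the bracket equals
$$\Xi_n(0)+\frac{2x}{vn}\mathfrak n_n(x)\,y+O\big((1+y^2)(n^{-3/2}+jn^{-2})\big).$$
Both coefficients here are $O(1/n)$. Summing with (13) and (14) gives $\frac{2Dx}{vn}\mathfrak n_n(x)+O(n^{-3/2}\log^4n)$, as required. ∎

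### E.4 Proof of Lemma 8

Let $Z_+\ge0$ be the first weak ascending ladder height of the walk. Let $-Z_-$ be its first strict descending ladder height, so that $0<Z_-\le c-1$. Write $P_\pm u(y)=\mathbb Eu(y\pm Z_\pm)$. The Wiener–Hopf factorization (Feller, 1971, Section XII.3) states that
$$1-P=(1-P_+)(1-P_-).$$

Let $m_-=\mathbb EZ_-$, and let $U$ be the renewal measure of $Z_-$, including its atom at zero. Wald's identity gives $y\le m_-U[0,y]\le y+c$ for $y\ge0$. Hence
$$\phi(y)=m_-\int\big(1-e^{-\vartheta(y-t)}\big)^+U(dt)$$
is nondecreasing and Lipschitz, vanishes for $y\le0$, and equals $y^++O(1)$.

By the renewal equation, $(1-P_-)\phi(y)=m_-(1-e^{-\vartheta y})^+$. So for $y\ge0$,
$$(1-P)\phi(y)=-\kappa e^{-\vartheta y},\qquad\kappa=m_-\big(1-\mathbb Ee^{-\vartheta Z_+}\big).$$
Considering only the first step of the walk shows that $m_-,\kappa\ge1/C$. Thus $\mathcal W=\phi$ on $[0,\infty)$, and $\mathcal W(0)=0$. Since $\mathcal W$ is increasing, $\mathcal W^+=\phi$ everywhere. ∎

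## Appendix F. Regret Analysis

We use the following facts from Choi et al. (2026, Lemmas 1 and 3). Under a common coupling, all WC policies share one workload process $W_t\ge Q_t$, which is zero exactly when the queue is empty. It satisfies
$$\mathbb Ee^{W_t/C}\le C,\qquad\mathbb E\big[W_{t+L};\,W_t,\dots,W_{t+L}>0\big]\le Ce^{-L/C},\qquad\mathbb P(W_t=0)\ge1-\rho.\tag{15}$$

**Lemma 9.** *For $n,h\ge1$, $N_n(h)$ is the maximum of finitely many polynomials in $\omega$, each of degree exactly $h$ in $a$. Suppose $n$ is large and $h-t_n$ is bounded. Then, wherever the derivatives exist, the derivative of $N_n(h)$ in any unit direction is $O(\alpha^hn\log n)$, and $\partial_aN_n(h)\ge\alpha^hn/C$.*

**Lemma 10.** *Let $a,a'\in I$, $\Gamma>0$ and $n+h+2\le T$. Suppose $N_n(h)\le-\Gamma$ at $a$ and $N_n(h)\ge\Gamma$ at $a'$. Then every WC learning policy has regret at least $\Gamma\exp(-Cn-CT(a-a')^2)$ at one of $a,a'$.*

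### F.1 Proof of Theorem 3

Put $\bar t_n=cn-\frac3{2\vartheta}\log n$. This is smooth in $\omega$ and differs from $t_n$ by $O(1)$. By (7), $\partial_a\bar t_n$ is of order $n$. Moving $\omega$ by $O(1/n)$ therefore changes $t_n$ by $O(1)$. For $h=O(n)$, it changes $\alpha^h$ by a bounded factor.

**Part (i).** *Stability of the thresholds.* Choose $C_1$ such that $|H_n-\bar t_n|\le C_1-1$ on $I$ for large $n$. The set $\{a\in I:|h-\bar t_n|\le C_1\}$ is an interval of length $O(1/n)$, and it is nonempty for $O(n)$ values of $h$. By Lemma 9, the part of it on which
$$|N_n(h)|\le\frac{\alpha^h}{n\log^2n}$$
has measure $O(n^{-2}\log^{-2}n)$. These measures are summable over $h$ and $n$.

By Borel–Cantelli, for almost every $a$ and all large $n$, the displayed inequality fails at both $h=H_n-1$ and $h=H_n$. Lemma 9 then shows that both signs, and hence $H_n$, are unchanged when $\omega$ moves by at most $n^{-2}\log^{-4}n$.

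Lemma 9 also shows that for almost every $a$, no $N_n(h)$ with $n,h\ge1$ is zero. So each of the finitely many remaining thresholds is locally constant. Fix $a$ with both properties. For all large $L$,
$$|\omega'-\omega|\le\eta_L:=L^{-2}\log^{-4}L\quad\Longrightarrow\quad\omega'\in\mathcal O\ \text{ and }\ H_n(\omega')=H_n(\omega)\text{ for all }n\le L.$$

*Estimation.* By a Chernoff bound and (15), at least $T/C$ jobs of each type start service in the first phase, except with probability $Ce^{-T/C}$. Within each type, first-attempt outcomes in arrival order are i.i.d. Hoeffding's inequality and a union bound over sample sizes give
$$\mathbb P(|\widehat\omega-\omega|>\eta_L)\le CTe^{-T\eta_L^2/C}.$$

*Regret.* Let $L\le T/2$. Consider the first round among $T-L+1,\dots,T+1$ that begins empty. Its law is the same under every WC policy. From that round on, at most $L$ jobs are present, so LT acts optimally if $|\widehat\omega-\omega|\le\eta_L$. The event that no such round exists is handled by (15). Hence
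$$R_T(\mathrm{LT})\le Ce^{-L/C}+CLTe^{-T\eta_L^2/C}.$$
Taking $L=\lceil T^{1/5}/\log^2T\rceil$ proves (i).

**Part (ii).** It suffices to treat the exponent $1/4+2\epsilon$ for $0<\epsilon<1/4$. Let $\mathcal B$ be the set of $a\in I$ with $R_T(\pi_T)\le\exp(-T^{1/4+2\epsilon})$. Put
$$M=\lceil T^{1/4}\rceil,\qquad\eta=M^{-1/2+\epsilon},\qquad\zeta=M^{-3/2+2\epsilon}.$$

By Dirichlet's theorem, there is a reduced fraction $p/r$ with $r\le\sqrt M$ and $|c-p/r|\le1/(r\sqrt M)$. Call $a$ *regular* if every such fraction has $r>M^{(1-\epsilon)/2}$. By a union bound over fractions and (7), the irregular points have measure $O(M^{-\epsilon/2})$.

Let $a$ be regular. For $0\le j<r$,
$$t_{M+j}=t_M+jp/r+O(M^{-1/2}).$$
Modulo one, these points leave no gap longer than $O(M^{-(1-\epsilon)/2})=o(\eta)$. So there are integers $n\in[M,2M]$ and $h$ with $\eta\le h-t_n\le2\eta$. By (4), at $a$ we have
$$-C\eta\,\alpha^h\le N_n(h)\le-\eta\,\alpha^h/C.$$

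By Lemma 9, there is a constant $C_2$ such that $N_n(h)\ge\eta\alpha^h$ at every $a'\in I$ with $C_2\eta/M\le a'-a\le\zeta$. Apply Lemma 10 with $\Gamma=e^{-CM}$. At $a$ or at $a'$, the regret is at least
$$\exp(-CM-CT\zeta^2)\ge\exp(-CT^{1/4+\epsilon}).$$
So for large $T$, the points $a$ and $a'$ cannot both belong to $\mathcal B$.

In any interval of length $\zeta$, the regular points of $\mathcal B$ therefore have diameter at most $C_2\eta/M=C_2\zeta M^{-\epsilon}$. Covering $I$ by such intervals gives $\operatorname{Leb}(\mathcal B)=O(M^{-\epsilon/2})$.

**Part (iii).** Fix a large $n$, and let $h$ be the value of $H_n$ at the midpoint of $I$. By Theorem 2, Lemma 4 and (7), $N_n(h)$ is negative at the left end of $I$ and positive at the right end. So it has an interior zero $a_0$. By (4) and Lemma 4, $|h-t_n|\le2$ at $a_0$. Lemma 9 now lets us apply Lemma 10 to the points $a_0\mp T^{-1/2}$, with $\Gamma$ a fixed positive multiple of $T^{-1/2}$. ∎

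### F.2 Proof of Lemma 9

Unrolling (2) gives
$$N_n(h)=\max_{1\le\tau\le n}\mathbb E\sum_{j=0}^{\tau-1}g(h-S_j),\tag{16}$$
where $\tau$ ranges over stopping times of $(S_j)$. Only the finitely many paths with $S_j<h$ contribute, so this is a maximum of finitely many polynomials in $\omega$.

The law of $\sigma$ does not involve $a$. Conditioning on the slow job's service time shows that $\mathbb P(\tau_A=j)/a$ has degree at most $j-1$ in $a$. So $k(j)$ has degree exactly $j$, and $g(h)$ has degree exactly $h$. The terms of (16) with $j\ge1$ have lower degree, which proves the first claim.

Wherever $N_n(h)$ is differentiable along a line, its derivative equals that of any maximizing polynomial. We use the optimal rule $\tau=\min\{j\ge1:N_{n-j}(h-S_j)\le0\}$, and first show that
$$Z:=\mathbb E\sum_{j<\tau}\alpha^{-S_j}=O(\log n).$$

Choose a constant $h_0$ such that $g(i)\le-\frac\delta2\alpha^i$ for $i>h_0$. Let $Z_0$ be the part of $Z$ with $h-S_j\le h_0$. Put $x=cn-h=\ell_n+O(1)$, and change measure to the walk $X_j=x+S_j-cj$. This replaces the weight $\alpha^{-S_j}$ by $e^{\vartheta(x-X_j)}$.

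Before time $\tau$, we have $h-S_j\ge1$, and $X_j>-x_*$ by Lemma 7. In $Z_0$, the position $X_j$ is also within $h_0$ of $c(n-j)$. By (10),
$$Z_0\le Ce^{\vartheta x}(1+x)\sum_{j<n}\frac{(n-j)\,e^{-\vartheta c(n-j)}}{(1+j)^{3/2}}\le C\log n .$$
Finally, $-C\le\alpha^{-h}g(h)\le\alpha^{-h}N_n(h)\le-\frac\delta2Z+CZ_0$. Hence $Z=O(\log n)$.

*Upper bound.* If an event is determined by $j$ rounds, the gradient of its probability is at most $Cj$ times that probability. With (1) and Lemma 1, this gives $|\nabla g(i)|\le Ci\alpha^i$. The same bound applies to the path probabilities in (16), each of which involves fewer than $h$ rounds. So the gradient of the maximizing polynomial is $O(h\alpha^hZ)=O(\alpha^hn\log n)$.

*Lower bound.* By (5), $\partial_a(\Phi_A/a)=-(\Phi_A/a)^2$. By Lemma 1, the $j$th coefficient of $(\Phi_A/a)^2$ is at least $(j-1)\alpha^j/C$. Hence $\partial_ak(j)\ge(j/C-C)\alpha^j$, and (1) gives $\partial_ag(i)\ge(i/C-C)\alpha^i$. The path probabilities in (16) do not depend on $a$, so
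$$\partial_aN_n(h)\ge\alpha^h(h/C-CZ)\ge\alpha^hn/C$$
for large $n$. ∎

### F.3 Proof of Lemma 10

We force a decision state, as Choi et al. do in their lower bounds. Let $\mathcal H$ be the following event. Round $T-h-n-1$ begins empty, and an $F$ job arrives at its end. That job takes exactly $n+1$ rounds, during which one $A$ job and then $n$ jobs of type $B$ arrive.

By (15), $\mathbb P_a(\mathcal H)\ge e^{-Cn}$ under every WC policy. On $\mathcal H$, the server is free with $h$ rounds left, one $A$ job and $n$ jobs of type $B$. Let $\mathcal H_i$ be the part of $\mathcal H$ on which it then starts type $i$. By Theorem 1, the regret is at least $\Gamma\,\mathbb P_a(\mathcal H_B)/C$ at $a$, and at least $\Gamma\,\mathbb P_{a'}(\mathcal H_A)$ at $a'$.

If $\mathbb P_a(\mathcal H_B)\ge\mathbb P_a(\mathcal H)/2$, we are done. Otherwise $\mathbb P_a(\mathcal H_A)\ge\mathbb P_a(\mathcal H)/2$. The two instances differ only in the outcomes of at most $T$ service attempts on $A$ jobs. So the likelihood ratio $d\mathbb P_a/d\mathbb P_{a'}$ has second moment at most $(1+C(a-a')^2)^T$ under $\mathbb P_{a'}$. By Cauchy–Schwarz,
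$$\mathbb P_{a'}(\mathcal H_A)\ge\mathbb P_a(\mathcal H_A)^2\,e^{-CT(a-a')^2}\ge e^{-Cn-CT(a-a')^2}.\qquad∎$$
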